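\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry,amsmath,amssymb,amsthm,parskip,hyperref}
\newcommand{\indep}{\perp\mkern-10mu\perp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\co}{\mathsf{c}}
\DeclareMathOperator{\row}{row}
\DeclareMathOperator{\Cov}{Cov}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Covariate Importance under Any Number of Constraints via Exchanges of Reference Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
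\maketitle

\begin{abstract}
Covariates often obey exact constraints, and a response then has many Markov boundaries. For one constraint, Bhaduri, Ma and Janson gave a sufficient condition under which the nontrivial Markov boundary is unique and is identified by bivariate conditional independence hypotheses. They left open the case of $k$ constraints on $p$ covariates, where a direct extension needs about $p^{k+1}$ tests. We treat every $k$ and allow the constraints to overlap and to be nonlinear. Under a condition on the covariates alone, which is also necessary, the nontrivial Markov boundaries of \emph{every} response can be read off the connected components of a graph of $(k+1)$-variate hypotheses. This gives an exact criterion for uniqueness and a sharp size below which uniqueness is automatic. For a boundary of size at most $s$, we construct valid and consistent tests from a number of hypotheses that is linear in $p$ for fixed $k$ and $s$. For constraints in general position and $2s\le p-k$, we show that the optimal expected number of conditional independence queries is $\binom{p}{k+1}/\binom{p-s}{k+1}+s\log(2p/s)$, up to absolute constants.
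\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

Many regression problems have covariates that satisfy exact identities. Proportions sum to one, a standardized spectrum has fixed mean and variance, a table may have fixed margins, and an engineered feature is a function of other features. When a covariate is determined by the rest, it is conditionally independent of any response given the rest, and the usual test of its importance says nothing.

Bhaduri, Ma and Janson \cite{BMJ}, henceforth BMJ, addressed this for a compositional vector $X\in\R^p$. They consider the hypotheses $\cH_{\{i,j\}}:Y\indep X_{\{i,j\}}\mid X_{\{i,j\}^\co}$ and the set $\cS$ of indices $j$ for which $\cH_{\{i,j\}}$ is false for all $i\ne j$. Their Theorem 2.1 says that $\cS$ is the only Markov boundary of size below $p-1$, provided that $\cS^\co$ can be assembled from true pairs by successive uses of the intersection property. The next example shows two things that this leaves unresolved.

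\begin{example}\label{ex:diet}
Let $X$ list the proportions of $p=100$ ingredients in a diet, and let $Y=X_1+X_2+\epsilon$ with independent Gaussian noise $\epsilon$.

Suppose first that $X$ is uniform on the simplex. Then $\cH_{\{1,2\}}$ is true, and so is $\cH_{\{i,j\}}$ for all $i,j\ge3$. Hence $\cS=\emptyset$ and the theorem of BMJ does not apply, although $\{1,2\}$ is the evident target.

Suppose next that every diet also meets five nutrient targets exactly, so that $X$ is uniform on a $94$-dimensional polytope defined by $k=6$ linear constraints in general position. Every hypothesis about six or fewer covariates is now true, and there are $\binom{100}{7}>10^{10}$ hypotheses about seven.
\end{example}

Our results cover both situations. In the second, they show that $\{1,2\}$ is the only Markov boundary with fewer than $93$ elements. They also give valid and consistent selection from $1034$ tests to an analyst who knows that at most ten ingredients matter.

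\subsection{Contributions}

\begin{enumerate}
\item \textbf{Classifying Markov boundaries under $k$ constraints.} Theorem~\ref{thm:main} strengthens Theorem 2.1 of BMJ in three ways. It allows any number of constraints. It describes the Markov boundaries of every response, including those with several nontrivial boundaries. Its conditions are necessary as well as sufficient. We verify them for arbitrary linear constraints on continuous covariates, for generic smooth constraints with connected slices, and for factors, counts and compositions with zeros.

\item \textbf{Determining how many tests are needed.} The discussion section of BMJ asks whether several constraints can be handled tractably. Theorem~\ref{thm:test} gives valid p-values from at most $(p-k)\binom{s+k}{k}$ tests for any pattern of constraints, and often from $(p-k)(s+1)$. Theorem~\ref{thm:query} gives matching upper and lower bounds for constraints in general position. When $k+s\le p/2$, polynomially many tests suffice exactly when $ks=O(p\log p)$.
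\end{enumerate}

\subsection{Related work}

The closest work is BMJ. The target $\cS$, the exclusion of trivial boundaries, and the use of partial conjunction tests all come from there. So does the suggestion, in their Remark 1, that each further constraint calls for one more covariate per hypothesis. They also treat several one-hot factors, whose constraints involve disjoint sets of covariates.

Without constraints, uniqueness follows from the intersection property \cite{Pearl}. The characterization of that property by $\sigma$-fields is due to Dawid \cite{Dawid}, and Peters \cite{Peters} expresses it through connectivity of the support; see \cite{Boege} for a survey. We apply Dawid's idea to subvectors of $X$. Statnikov et al.\ \cite{Statnikov} find multiple Markov boundaries by deleting variables and searching again. Wang and Wang \cite{WW} show that the boundary is unique exactly when the individually indispensable variables form a boundary, but no variable of a composition is indispensable in their sense.

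Park, Park and Ahn \cite{PPA} construct a central subspace for compositional covariates with convex support and relate it to amalgamation of parts. The case of Corollary~\ref{cor:linear} with one sum constraint and convex support can be derived from their result. Our proof of that corollary likewise uses the central subspace idea of Cook \cite{Cook}.

Several tools are borrowed from other areas. Our size threshold is a nonparametric form of the spark condition \cite{DE}. We use the set-pair inequality of Bollob\'as \cite{Bollobas} twice, and its use in Lemma~\ref{lem:cover} is the standard argument for representative families. Maximizing a p-value over candidate reference sets after a pretest follows \cite{BB,Kang}. Our search algorithm combines the random choice of a reference set, as in information set decoding \cite{Prange}, with binary splitting \cite{DH}. Its analysis adapts the counting behind Tits's inequality for Steiner systems and the Johnson bound for codes. To our knowledge, the classification under general constraints and the matching bounds on the number of tests are new.

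\subsection{Notation}

Write $[p]=\{1,\dots,p\}$ and $D^\co=[p]\setminus D$, and let $X_D$ be the subvector of $X$ indexed by $D$. Probability spaces are complete, and $\cF_D$ is the $\sigma$-field generated by $X_D$ and the null events. A \emph{response} is any random element $Y$ defined jointly with $X$. The number of constraints is $k$, where $1\le k<p$, and $d=p-k$. The row space of a matrix $L$ is $\row(L)$. The empty set counts as connected.

\subsection{Outline}

Section~\ref{sec:define} states the classification and applies it to three kinds of covariates. Section~\ref{sec:methods} turns to inference and its cost, and Section~\ref{sec:discussion} describes what remains open. The longer proofs are in Appendix~\ref{app}.

\section{Defining important constrained covariates}\label{sec:define}

\subsection{The Markov boundary}

For $C\subseteq[p]$, let $\cH_C$ be the hypothesis $Y\indep X_C\mid X_{C^\co}$. Equivalently,
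\begin{equation}\label{eq:meas}
\PP(Y\in E\mid X)\text{ is }\cF_{C^\co}\text{-measurable for every measurable }E.
\end{equation}
Hence $\cH_C$ implies $\cH_{C'}$ for all $C'\subseteq C$. We use this monotonicity throughout.

\begin{definition}[Markov boundary \cite{Pearl}]
A set $M\subseteq[p]$ is a \emph{Markov blanket} if $\cH_{M^\co}$ is true. A blanket that is minimal under inclusion is a \emph{Markov boundary}.
\end{definition}

One constraint is commonly removed by dropping a reference covariate. With $k$ constraints one drops $k$ covariates, and we record the permitted choices.

\begin{definition}[Reference system]
A \emph{reference system} is a nonempty family $\cR$ of $k$-subsets of $[p]$, called \emph{reference sets}, such that no index lies in all of them and the following exchange property holds. For $R,R'\in\cR$ and $j\in R'\setminus R$, there is $i\in R\setminus R'$ with $(R\setminus\{i\})\cup\{j\}\in\cR$.
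\end{definition}

Thus the reference sets are the bases of a matroid. Suppose that $LX=b$, where $L$ is a $k\times p$ matrix of rank $k$ that forces no coordinate to be constant. The natural system is then $\cR(L)$, the family of sets of $k$ linearly independent columns. For constraints in general position, linear or not, it is the \emph{uniform} system of all $k$-subsets.

\begin{definition}[Nontrivial sets]
A set $M$ is \emph{admissible} if it is disjoint from some reference set. It is \emph{nontrivial} if $M\cup\{j\}$ is admissible for every $j\in[p]$. The smallest size of an inadmissible set is denoted by $g$.
\end{definition}

In the uniform system, $g=p-k+1$ and $M$ is nontrivial exactly when $|M|<p-k$. In $\cR(L)$, a set is inadmissible exactly when it contains the support of a nonzero vector of $\row(L)$. One of its covariates is then an affine function of the others. So when $LX=b$, every Markov boundary is admissible.

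For $R\in\cR$, define
\[
\cS_R=\{j\notin R:\cH_{R\cup\{j\}}\text{ is false}\},\qquad
\cS=\{j:\ j\in\cS_R\text{ for every }R\in\cR\text{ with }j\notin R\}.
\]
For a single sum constraint, $\cS$ and nontriviality agree with the definitions of BMJ.

\subsection{Conditions for uniqueness of the Markov boundary}

One inclusion needs no assumption. It extends Lemma 2.1 of BMJ, with the same proof.

\begin{lemma}\label{lem:contain}
A Markov blanket disjoint from $R\in\cR$ contains $\cS_R$. A nontrivial Markov blanket contains $\cS$.
\end{lemma}

\begin{proof}
Let $M$ be a blanket and $j\notin M$. If $R\cap M=\emptyset$, then $R\cup\{j\}\subseteq M^\co$, so $\cH_{R\cup\{j\}}$ is true and $j\notin\cS_R$. If $M$ is nontrivial, we can choose such an $R$ with $j\notin R$, and so $j\notin\cS$.
\end{proof}

Subsets of nontrivial sets are nontrivial, so there is no nontrivial Markov boundary unless $\cS$ is nontrivial. For the reverse inclusion we need three definitions.

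\begin{definition}[Merging]
A response has the \emph{merging property} if $\cH_A$ and $\cH_B$ together imply $\cH_{A\cup B}$ whenever $A\cap B$ contains a reference set.
\end{definition}

\begin{definition}[Separation \cite{Dawid}]
The subvector $X_D$ is \emph{separated} if $\cF_{D_1}\cap\cF_{D_2}=\cF_{D_1\cap D_2}$ for all $D_1,D_2\subseteq D$.
\end{definition}

\begin{definition}[Exchange graph]
The vertices of the graph $G$ are the reference sets $R$ for which $\cH_R$ is true. Two vertices $R,R'$ are adjacent if $|R\cup R'|=k+1$ and $\cH_{R\cup R'}$ is true.
\end{definition}

Under linear constraints $X_{R^\co}$ determines $X_R$, so every reference set is a vertex. For a composition, $G$ is the graph on $[p]$ whose edges are the true bivariate hypotheses.

\begin{theorem}[Classification and uniqueness of Markov boundaries]\label{thm:main}
For any random vector $X$ and any reference system $\cR$, the following are equivalent.
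\begin{enumerate}
\item[(a)] $X_{R^\co}$ is separated for every $R\in\cR$.
\item[(b)] Every response has the merging property.
\item[(c)] For every response and every vertex $R$ of $G$, the set $\cS_R$ is a Markov boundary.
\end{enumerate}
Any response with the merging property satisfies the following.
\begin{enumerate}
\item[(i)] The map $R\mapsto\cS_R$ induces a bijection from the connected components of $G$ to the admissible Markov boundaries.
\item[(ii)] $\cS$ is the unique nontrivial Markov boundary if and only if $\cS$ is nontrivial and equals $\cS_R$ for some vertex $R$. When the reference sets cover $[p]$, this holds if and only if $\cS$ is nontrivial and all reference sets disjoint from $\cS$ are vertices of one component of $G$.
\item[(iii)] The union of two distinct Markov boundaries is inadmissible, so their sizes sum to at least $g$. In particular, at most one Markov boundary has size below $g/2$.
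\item[(iv)] $\sum_M\binom{|M|+k}{k}^{-1}\le1$, where $M$ ranges over the admissible Markov boundaries.
\end{enumerate}
Finally, if $\cR$ is uniform, then every response with at most one nontrivial Markov boundary has the merging property, whatever the law of $X$.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For compositional $X$ with $\cS\ne[p]$, part (ii) and the last assertion show that the conclusion of BMJ holds \emph{if and only if} the response has the merging property and $\cS^\co$ is connected in $G$. So every instance of their conclusion is covered. When $\cS^\co$ is disconnected, as in Example~\ref{ex:diet}, part (i) still finds all the boundaries. Part (iii) then makes a boundary of size below $p/2$ a well-defined target, with no further assumption on $Y\mid X$.

\begin{remark}
We use $\sigma$-fields because connectivity of the closed support is not enough. Let $(X_1,X_3)$ be uniform on $[0,\frac14]^2\cup[\frac14,\frac12]^2$, let $X_2=1-X_1-X_3$, and let $Y$ be the indicator of $X_1>\frac14$. Axis-parallel moves connect the two closed squares through their common corner. Yet $\cH_{\{1,2\}}$ and $\cH_{\{2,3\}}$ are true while $\cH_{\{1,2,3\}}$ is false. The support in Lemma 2.2 of BMJ must therefore be read so as to exclude such connections.
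\end{remark}

\subsection{Simplifications of Theorem \ref{thm:main}}

We now verify condition (a) in three settings. A \emph{slice} of a set $\cX\subseteq\R^p$ is a set $\{x\in\cX:x_D=c\}$. The choice $D=\emptyset$ gives $\cX$ itself.

\subsubsection{Continuous covariates with linear constraints}

\begin{corollary}[Linear constraints]\label{cor:linear}
Let $\cX$ be a relatively open subset of $\{x:Lx=b\}$ whose slices are connected. Let $X$ take values in $\cX$ and have a positive density there, and let $\cR=\cR(L)$. Then condition (a) holds. Moreover, a family of subsets of $[p]$ is the family of all Markov boundaries of some response if and only if, for some $\beta\in\R^p$, it is the family of inclusion-minimal supports of vectors in $\beta+\row(L)$.
\end{corollary}

The proof is in Appendix~\ref{app:linear}. Every convex $\cX$ qualifies, including mixtures with nutrient targets and continuous tables with fixed margins. Taking logarithms changes no $\cF_D$, so the corollary also covers any collection of powers and products of variables with a positive joint density on the positive orthant. For a composition, the minimal supports are the complements of the level sets of $\beta$. Thus the complements of the Markov boundaries partition $[p]$, and every partition occurs.

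The corollary shows that (iii) is sharp for every $L$. Take $c\in\row(L)$ with $g$ nonzero entries. Write $c=\beta-\beta'$, where $\beta$ and $\beta'$ have disjoint supports of sizes $\lfloor g/2\rfloor$ and $\lceil g/2\rceil$. Both supports are minimal in $\beta+\row(L)$, since a smaller one would give a nonzero vector of $\row(L)$ with fewer than $g$ nonzero entries. Equality holds in (iv) when $\cR(L)$ is uniform and $Y=X$, because the boundaries are then all the $d$-subsets.

\subsubsection{Continuous covariates with nonlinear constraints}

For curved constraints, connected slices do not suffice.

\begin{example}\label{ex:bow}
Let $X$ have a positive density on the surface $\{(u,uv,v):|u|<1,\ 1<v<2\}$, all of whose slices are connected. Let $Y$ be the sign of $X_1$, which is also the sign of $X_2$. Then $\{1\}$ and $\{2\}$ are both Markov boundaries, so (iii) fails for the uniform system with $k=1$.
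\end{example}

The cause is a degenerate singularity of the projection $x\mapsto(x_1,x_2)$, which collapses a whole segment. Recall that a smooth map between $d$-dimensional manifolds has a \emph{fold} at a point if it takes the form $u\mapsto(u_1,\dots,u_{d-1},u_d^2)$ in smooth coordinates centered at the point and its image.

\begin{corollary}[Nonlinear constraints]\label{cor:curved}
Let $X$ take values in a smooth $d$-dimensional submanifold $\cX\subseteq\R^p$ and have a positive density with respect to surface measure. Suppose that for every $R\in\cR$:
\begin{enumerate}
\item[(1)] the points of $\cX$ at which $x\mapsto x_{R^\co}$ is neither a local diffeomorphism nor a fold have zero $(d-1)$-dimensional Hausdorff measure;
\item[(2)] for every $D\subseteq R^\co$ with $|D|\le d-2$, the slice $\{x\in\cX:x_D=c\}$ is connected for Lebesgue almost every $c$.
\end{enumerate}
Then condition (a) holds.
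\end{corollary}

The proof is in Appendix~\ref{app:curved}. Assumption (1) holds for a generic embedding of any manifold, since by Thom's transversality theorem the other singularities occur in codimension at least two \cite[Chapter VI]{GG}. Both assumptions hold, with the uniform system, for the unit sphere ($k=1$) and for standardized vectors satisfying $\sum_jx_j=0$ and $\sum_jx_j^2=1$ ($k=2$). In each case the projection folds a sphere along an equator, and the slices in (2) are empty, points, or spheres of dimension at least two.

\subsubsection{Factors, counts and compositions with zeros}

Partition $[p]$ into $k$ groups of size at least two, and suppose that $X$ has a constant sum within each group. The reference sets contain one index from each group. For distinct $i,j$ in the same group, let $T_{ij}x$ be obtained from $x$ by replacing $(x_i,x_j)$ with $(0,x_i+x_j)$.

\begin{corollary}[Laws closed under pooling]\label{cor:pool}
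If the law of each $T_{ij}X$ is absolutely continuous with respect to the law of $X$, then condition (a) holds.
\end{corollary}

The proof is in Appendix~\ref{app:pool}. The assumption holds for one-hot factors when every combination of levels has positive probability, and for multinomial and Dirichlet-multinomial counts. It also holds for mixtures that put a positive density on every face of the simplex, vertices included, because $T_{ij}$ maps each face affinely onto a face.

\section{Hypothesis testing and variable selection}\label{sec:methods}

The target is now a Markov boundary $M$ with $|M|\le s$, where $1\le s<d$. By Theorem~\ref{thm:main}, a single reference set that avoids $M$ reveals $M$. The difficulty is that we do not know which reference sets avoid it.

\subsection{Testing for the importance of a constrained covariate}

Call $\cD\subseteq\cR$ an \emph{$s$-cover} if every admissible set of size at most $s$ is disjoint from a member of $\cD$.

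\begin{lemma}\label{lem:cover}
Every reference system has an $s$-cover with at most $\binom{s+k}{k}$ members. Any $s+1$ pairwise disjoint reference sets form an $s$-cover. The uniform system has an $s$-cover with at most $1+\binom pk\binom{p-s}{k}^{-1}\log\binom ps$ members.
\end{lemma}

Fix an $s$-cover $\cD$. For $R\in\cD$ and $j\notin R$, let $P_{R,j}$ be a valid p-value for $\cH_{R\cup\{j\}}$, for instance from a conditional randomization test \cite{Candes}. Let $P_{R,(s+1)}$ be the $(s+1)$th smallest of these $d$ values, and set $P_{R,j}=1$ for $j\in R$. Define
\[
Q_R=(d-s)P_{R,(s+1)},\qquad P_j=2\max_{R\in\cD}\min\{P_{R,j},Q_R\}.
\]
Here $Q_R$ is the Bonferroni partial conjunction p-value \cite{BH} for the hypothesis $|\cS_R|\le s$. So $P_j$ is small when every reference set either shows that $j$ matters or is itself ruled out by showing that too many covariates matter.

\begin{theorem}[Validity and consistency]\label{thm:test}
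Let $M$ be an admissible Markov boundary with $|M|\le s$.
\begin{enumerate}
\item[(1)] For $j\notin M$ and $\alpha\in[0,1]$, we have $\PP(P_j\le\alpha)\le\alpha$. This holds for any law of $X$ and any dependence among the $P_{R,j}$.
\item[(2)] Suppose that the response has the merging property and that $M$ is the only admissible boundary of size at most $s$, which is automatic if $2s<g$. If the p-values of the false hypotheses tend to $0$ in probability as the sample grows, then so does $P_j$ for every $j\in M$.
\end{enumerate}
\end{theorem}

Both results are proved in Appendix~\ref{app:test}. By part (1), Holm's procedure \cite{Holm} applied to the values $\min\{P_j,1\}$ controls the familywise error rate, and the Benjamini--Yekutieli procedure \cite{BY} controls the false discovery rate. The method uses $d|\cD|$ tests, each about $k+1$ covariates. In the uniform system with $k(s+1)\le p$, this is $(p-k)(s+1)$ tests.

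\subsection{The optimal number of tests}

To separate the number of tests from their power, suppose that an oracle answers conditional independence queries correctly. Let $\cR$ be uniform, and put
\[
N_1=\binom{p}{k+1}\Big/\binom{p-s}{k+1},\qquad N_2=s\log_2(2p/s).
\]

\begin{theorem}[Optimal number of queries]\label{thm:query}
Let $1\le s<p-k$.
\begin{enumerate}
\item[(1)] Suppose that the response has the merging property and a Markov boundary $M$ with $|M|\le s$. Suppose either that $2s\le p-k$ or that $M$ is the only nontrivial boundary. For each of these two cases there is a randomized algorithm, not depending on $s$, that returns $M$ with probability one after querying an expected $O(N_1+N_2)$ hypotheses $\cH_C$. The implied constant is absolute.
\item[(2)] Let $\cR(L)$ be uniform. There are a nondegenerate Gaussian vector $X$ on $\ker L$ and linear-model responses $Y^M$, one for each $|M|\le s$, such that $M$ is the only nontrivial boundary of $Y^M$ and the following holds. An algorithm that returns $M$ with probability at least $2/3$ for every $Y^M$ makes at least $(N_1+N_2)/60$ queries in expectation for some $Y^M$. This remains true if it knows the law of $X$ and may query any conditional independence statement among $Y,X_1,\dots,X_p$.
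\end{enumerate}
\end{theorem}

The proof is in Appendices~\ref{app:upper} and~\ref{app:lower}. The main work is the case $2s\le p-k$, where many large boundaries may coexist with $M$ and must be discarded cheaply.

Since $N_1=\prod_{i=0}^k(1-s/(p-i))^{-1}$, we have
\[
\frac{(k+1)s}{p}\le\log N_1\le\frac{(k+1)s}{p-k-s}.
\]
Suppose that $k+s\le p/2$. If $ks=O(p)$, the optimal count is of order $s\log(2p/s)$, the number of bits needed to name $M$, so the constraints cost only a constant factor. The count is polynomial in $p$ exactly when $ks=O(p\log p)$. By Lemma~\ref{lem:cover}, Theorem~\ref{thm:test} also needs only polynomially many tests throughout that range. At the other extreme, $s=p-k-1$ gives $N_1=\binom p{k+1}$. Without sparsity, the exhaustive search described by BMJ is therefore unavoidable.

\section{Discussion}\label{sec:discussion}

The nontrivial Markov boundary remains a usable target under any number of constraints. One condition on the covariates gives a description of the boundaries of every response, makes small boundaries unique, and allows them to be found with few tests.

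Some questions remain. Theorem~\ref{thm:query} is sharp for uniform systems, and for other systems we have only upper bounds. It counts tests and not observations: we have not studied finite-sample power or run simulations. Finally, Theorem~\ref{thm:main} applies to integer tables with overlapping margins, but our corollaries do not decide when such tables satisfy condition (a).

\appendix

\section{Proof of Theorems}\label{app}

We use the following inequality of Bollob\'as \cite{Bollobas}. If the finite sets $A_i,B_i$ satisfy $A_i\cap B_j=\emptyset$ exactly when $i=j$, then
\begin{equation}\label{eq:boll}
\sum_i\binom{|A_i|+|B_i|}{|B_i|}^{-1}\le1.
\end{equation}

\subsection{Proof of Theorem \ref{thm:main}}\label{app:main}

\begin{lemma}\label{lem:merge}
A response has the merging property if and only if $\cS_R$ is a Markov blanket for every vertex $R$. In that case, for every vertex $R$, the set $\cS_R$ is the only Markov boundary disjoint from $R$.
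\end{lemma}

\begin{proof}
Let $R$ be a vertex. The set $\cS_R^\co$ is the union of $R$ and the sets $R\cup\{j\}$ whose hypotheses are true. Under the merging property we can adjoin these one at a time, so $\cS_R$ is a blanket.

Conversely, let $\cH_A$ and $\cH_B$ be true, with $R\subseteq A\cap B$ for some $R\in\cR$. Then $R$ is a vertex, and Lemma~\ref{lem:contain} gives $A\cup B\subseteq\cS_R^\co$. If $\cS_R$ is a blanket, $\cH_{A\cup B}$ follows.

The last assertion holds because $\cS_R$ is disjoint from $R$ and is contained in every blanket disjoint from $R$.
\end{proof}

\paragraph{Step 1: Equivalence of (a), (b) and (c).}
Lemma~\ref{lem:merge} shows that (b) and (c) are equivalent. Assume (a), and let $\cH_A,\cH_B$ be true with $R\subseteq A\cap B$. Since $A^\co,B^\co\subseteq R^\co$, each $\PP(Y\in E\mid X)$ is measurable for $\cF_{A^\co}\cap\cF_{B^\co}=\cF_{(A\cup B)^\co}$. This gives (b) by \eqref{eq:meas}.

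Now assume (b). Let $D_1,D_2\subseteq R^\co$, and let $Y$ be the indicator of an event in $\cF_{D_1}\cap\cF_{D_2}$. Both $D_1$ and $D_2$ are blankets, so merging shows that $D_1\cap D_2$ is a blanket. By \eqref{eq:meas}, the event lies in $\cF_{D_1\cap D_2}$. This gives (a).

\paragraph{Step 2: Part (i).}
Let $M$ be an admissible boundary. Any reference set $R$ disjoint from $M$ is a vertex, and $M=\cS_R$ by Lemma~\ref{lem:merge}. So $R\mapsto\cS_R$ maps the vertices onto the admissible boundaries.

If $R$ and $R'$ are adjacent, then $\cS_R$ is disjoint from $R'$, and hence $\cS_R=\cS_{R'}$. Conversely, suppose that $\cS_R=\cS_{R'}=M$ for vertices $R,R'$. Repeated exchanges lead from $R$ to $R'$ through reference sets contained in $R\cup R'\subseteq M^\co$. By monotonicity these form a path in $G$.

\paragraph{Step 3: Part (ii).}
If $\cS$ is a nontrivial boundary, then by Step 2 the reference sets disjoint from it form one component, and each has $\cS_R=\cS$. This proves both ``only if'' statements. If $\cS$ is nontrivial and equals $\cS_R$ for a vertex $R$, it is a boundary. Every nontrivial boundary contains it by Lemma~\ref{lem:contain}, and so equals it.

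Now suppose that the reference sets cover $[p]$, that $\cS$ is nontrivial, and that the reference sets disjoint from $\cS$ lie in one component. Let $R$ be one of them. The definition of $\cS$ gives $\cS\subseteq\cS_R$. Take $j\notin\cS\cup R$. Since $j$ lies in some reference set, an exchange gives a reference set $R'\subseteq R\cup\{j\}$ containing $j$. It is disjoint from $\cS$, so $\cS_R=\cS_{R'}$, which does not contain $j$. Hence $\cS_R=\cS$.

\paragraph{Step 4: Parts (iii) and (iv).}
Two boundaries disjoint from the same reference set $R$ both equal $\cS_R$. This proves (iii). For each admissible boundary $M$, choose a reference set $R_M$ disjoint from it. Then $R_M$ meets every other boundary, and \eqref{eq:boll} applied to the pairs $(M,R_M)$ proves (iv).

\paragraph{Step 5: Necessity of merging.}
Let $\cR$ be uniform, and let $\cH_A,\cH_B$ be true with $|A\cap B|\ge k$. If one of $A,B$ contains the other, then $\cH_{A\cup B}$ is true. Otherwise both have more than $k$ elements, so $A^\co$ and $B^\co$ each contain a nontrivial boundary. If there is only one such boundary $M$, then $A\cup B\subseteq M^\co$, and $\cH_{A\cup B}$ is true. \qed

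\subsection{Proof of Corollary \ref{cor:linear}}\label{app:linear}

Derivatives in this subsection and the next are taken in the sense of distributions.

\begin{lemma}\label{lem:deriv}
Let $O\subseteq\R^d$ be open, let $V$ be a subspace, and let $f$ be a locally bounded Borel function on $O$. Write points as $(u,t)\in V^\perp\times V$. If $f$ is almost everywhere equal to a measurable function of $u$, then $\partial_vf=0$ for all $v\in V$. The converse holds if $\{t:(u,t)\in O\}$ is connected for almost every $u$.
\end{lemma}

\begin{proof}
For the first assertion, let $\varphi$ be a test function and integrate $f\,\partial_v\varphi$ in $t$ first. The inner integral vanishes for almost every $u$.

For the converse, write $O$ as a countable union of products $U_i\times T_i$ of open balls. On such a product, vanishing derivatives in $t$ imply that $f(u,t)=h_i(u)$ almost everywhere, for a measurable $h_i$. By Fubini's theorem, for almost every $u$ the equality holds for almost all $t\in T_i$, simultaneously for all $i$ with $u\in U_i$. Those balls $T_i$ cover the slice at $u$, and two that overlap have the same value $h_i(u)$. If the slice is connected, all these values agree. Thus $f(u,t)=h_{i(u)}(u)$ almost everywhere, where $i(u)$ is the least $i$ with $u\in U_i$.
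\end{proof}

Let $V_C=\{v\in\ker L:v_{C^\co}=0\}$. Two points of $\cX$ agree on $C^\co$ exactly when they differ by an element of $V_C$. Fix a response, write $f_E(X)=\PP(Y\in E\mid X)$, and define the subspace
\[
W=\{v\in\ker L:\partial_vf_E=0\text{ on }\cX\text{ for all }E\}.
\]
By \eqref{eq:meas} and Lemma~\ref{lem:deriv}, $\cH_C$ is true exactly when $V_C\subseteq W$.

For each $C$ with $V_C\not\subseteq W$, the space $W^\perp\cap V_C^\perp$ is a proper subspace of $W^\perp$. Choose $\beta\in W^\perp$ outside these finitely many subspaces. Then $\cH_C$ is true exactly when $\beta\in V_C^\perp=\row(L)+\{\gamma:\gamma_C=0\}$. That is,
\begin{equation}\label{eq:coset}
\cH_C\text{ is true}\iff\text{some }\gamma\in\beta+\row(L)\text{ vanishes on }C.
\end{equation}
So the boundaries are the minimal supports in this coset. Conversely, given any $\beta$, let $Y=\beta^\top X$. Then $\cH_C$ says that $\beta^\top X$ is $\cF_{C^\co}$-measurable. By Lemma~\ref{lem:deriv} this means $\beta\in V_C^\perp$, so \eqref{eq:coset} holds again.

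Finally, suppose that $\gamma$ and $\gamma'$ in the coset vanish on $A$ and $B$ respectively, and that $R\subseteq A\cap B$ for some $R\in\cR(L)$. Then $\gamma-\gamma'\in\row(L)$ vanishes on $R$. The columns of $L$ indexed by $R$ form an invertible matrix, so $\gamma=\gamma'$. This vector vanishes on $A\cup B$, which proves (b) and hence (a). \qed

\subsection{Proof of Corollary \ref{cor:curved}}\label{app:curved}

Fix $R$, and let $\pi:\cX\to\R^d$ be the map $x\mapsto x_{R^\co}$. Call a point \emph{regular} if $\pi$ is a local diffeomorphism there. Let $O$ be the image of the regular points, which is open. Let $Z$ be the set of points that are neither regular nor folds, which is closed in $\cX$. The folds form a hypersurface, so almost every point is regular. The regular points are covered by countably many open sets on which $\pi$ is a diffeomorphism. Hence the law of $X_{R^\co}$ is equivalent to Lebesgue measure on $O$.

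Fix $D\subseteq R^\co$ with $r=d-|D|\ge2$. Put $\cX_c=\{x\in\cX:x_D=c\}$ and $\Lambda_c=\{y\in\R^{R^\co}:y_D=c\}$. We show that $O\cap\Lambda_c$ is connected for almost every $c$.

\paragraph{Step 1: Removing $Z$ leaves almost every slice connected.}
By Sard's theorem, almost every $c$ is a regular value of $x\mapsto x_D$ on $\cX$, and then $\cX_c$ is an $r$-dimensional manifold or is empty. Eilenberg's inequality \cite[2.10.25]{Federer} implies the following for $a\ge m$: a set of zero $a$-dimensional Hausdorff measure meets almost every fiber of a Lipschitz map to $\R^m$ in a set of zero $(a-m)$-dimensional measure. So $Z\cap\cX_c$ has zero $(r-1)$-dimensional measure for almost every $c$. Fix $c$ with both properties for which $\cX_c$ is connected. When $D=\emptyset$, all three properties hold directly.

In a coordinate ball of $\cX_c$, take two points outside $Z$, and small balls around them that avoid $Z$. The projection of $Z$ along the segment joining the points is Lebesgue null in $\R^{r-1}$. Hence some parallel segment joins the small balls and avoids $Z$. Thus the complement of $Z$ is connected and dense in each coordinate ball. Since $\cX_c$ is connected, so is $\cX_c\setminus Z$.

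\paragraph{Step 2: Crossing a fold.}
We claim that every $x\in\cX_c\setminus Z$ is a limit of regular points lying in $\cX_c$, and that $\pi$ sends all such points near $x$ into one component $\kappa(x)$ of $O\cap\Lambda_c$. This is clear if $x$ is regular.

Let $x$ be a fold, and let $w$ be the last target coordinate in its normal form. Regular points near $x$ map into $\{w>0\}$. Each $y$ near $\pi(x)$ with $w(y)>0$ is the image of a regular point, which tends to $x$ as $y\to\pi(x)$. The image of the derivative of $\pi$ at $x$ is the hyperplane $\ker \mathrm{d}w$. Since $c$ is a regular value, this hyperplane and the tangent space of $\Lambda_c$ together span $\R^d$. So the restriction of $w$ to $\Lambda_c$ has nonzero derivative at $\pi(x)$.

It follows that $\pi(x)$ has a neighborhood $U$ in $\Lambda_c$ such that $U\cap\{w>0\}$ is connected, lies in $O$, and has $\pi(x)$ in its closure. This proves the claim.

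The map $\kappa$ is locally constant by its definition, so it is constant by Step 1. Every point of $O\cap\Lambda_c$ is the image of a regular point in $\cX_c$. Hence $O\cap\Lambda_c$ is connected.

\paragraph{Step 3: Separation.}
Let $D_1,D_2\subseteq R^\co$. We may assume that neither contains the other, so $D=D_1\cap D_2$ has at most $d-2$ elements. Write the indicator of an event in $\cF_{D_1}\cap\cF_{D_2}$ as $f(X_{R^\co})$ almost surely, with $f$ bounded and Borel. By Lemma~\ref{lem:deriv}, $\partial_jf=0$ on $O$ for $j\in R^\co\setminus D_1$ and for $j\in R^\co\setminus D_2$, and therefore for all $j\in R^\co\setminus D$. Step 2 and the converse part of the lemma show that the event lies in $\cF_D$. \qed

\subsection{Proof of Corollary \ref{cor:pool}}\label{app:pool}

Let $\cH_A,\cH_B$ be true with $R\subseteq A\cap B$. For each $i\in A\setminus R$, take the map $T_{ij}$ in which $j$ is the member of $R$ in the group of $i$. Let $T$ be the composition of these maps. Pushing forward preserves absolute continuity, so the law of $TX$ is absolutely continuous with respect to that of $X$.

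Write $\PP(Y\in E\mid X)=f(X_{A^\co})=h(X_{B^\co})$ almost surely. The identity $f(x_{A^\co})=h(x_{B^\co})$ then also holds almost surely at $x=TX$. Since $T$ fixes the coordinates outside $A$,
\[
f(X_{A^\co})=f((TX)_{A^\co})=h((TX)_{B^\co})\quad\text{almost surely}.
\]
The vector $(TX)_{B^\co}$ consists of $X_{(A\cup B)^\co}$ and zeros on $A\setminus B$. So $\cH_{A\cup B}$ is true, which proves (b) and hence (a). \qed

\subsection{Proofs of Lemma \ref{lem:cover} and Theorem \ref{thm:test}}\label{app:test}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
The family $\cR$ is itself an $s$-cover. Take an inclusion-minimal $s$-cover $\cD$. For each $R\in\cD$ there is a set $M_R$ of size at most $s$ that avoids $R$ and meets all other members of $\cD$. By \eqref{eq:boll}, $|\cD|\le\binom{s+k}{k}$.

The second assertion holds because $s$ indices cannot meet $s+1$ disjoint sets. For the third, draw $m$ independent uniform $k$-sets and put $q=\binom{p-s}{k}/\binom pk$. The probability that some $s$-set meets all of them is at most $\binom pse^{-qm}$. This is below one when $m>q^{-1}\log\binom ps$.
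\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:test}]
Fix $R\in\cD$ disjoint from $M$, and fix $d-s$ indices outside $R\cup M$. The hypothesis $\cH_{R\cup\{i\}}$ is true for each of these indices $i$, and one of their p-values is at most $P_{R,(s+1)}$. A union bound gives $\PP(Q_R\le\alpha/2)\le\alpha/2$. For $j\notin M$ we also have $\PP(P_{R,j}\le\alpha/2)\le\alpha/2$. The event $P_j\le\alpha$ implies one of these two events, which proves (1).

For (2), let $j\in M$ and take any $R\in\cD$. If $|\cS_R|>s$, then $Q_R\to0$ in probability. Otherwise $\cS_R\ne R^\co$, so some $\cH_{R\cup\{i\}}$ is true and $R$ is a vertex. Then $\cS_R$ is an admissible boundary of size at most $s$, so it equals $M$, and $P_{R,j}\to0$ in probability. Since $\cD$ is finite, $P_j\to0$ in probability.
\end{proof}

\subsection{Proof of Theorem \ref{thm:query}, part (1)}\label{app:upper}

\paragraph{Step 1: Computing one set $\cS_R$.}
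For nonempty $D\subseteq R^\co$, the hypothesis $\cH_{R\cup D}$ is true exactly when $D\cap\cS_R=\emptyset$. For a vertex $R$ this follows from Lemmas~\ref{lem:contain} and~\ref{lem:merge}. For any other $R$ the hypothesis is false and $\cS_R=R^\co$.

We can therefore compute $\cS_R$ by \emph{splitting}: query $D=R^\co$, and whenever a queried set with more than one element meets $\cS_R$, query its two halves. This takes fewer than $2d$ queries. If $|\cS_R|\le s$, then at most $\min\{2^h,s\}$ sets are split at each depth $h<\lceil\log_2d\rceil$. These numbers sum to at most $s(3+\log_2(d/s))$, so splitting takes at most $7N_2$ queries.

\paragraph{Step 2: The case of a unique nontrivial boundary.}
Draw uniform $(k+1)$-sets $C$ until $\cH_C$ is true. This takes at most $N_1$ queries in expectation. The blanket $C^\co$ is nontrivial, so it contains $M$. Splitting with any $k$-subset $R$ of $C$ returns $M$.

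\paragraph{Step 3: The algorithm when $2s\le d$.}
Run independent rounds. In each round, draw a uniform $k$-set $R$ and start a counter at $0$. Then alternate between the following two operations.
\begin{itemize}
\item Make the next splitting query for $R$.
\item Draw $j\in R^\co$ uniformly and query $\cH_{R\cup\{j\}}$. Add $2$ to the counter if it is true, and subtract $1$ if it is false.
\end{itemize}
End the round when the counter reaches $-1$ or splitting finishes. If splitting finishes with $|\cS_R|\le d/2$, stop and return $\cS_R$.

A returned set differs from $R^\co$, so it is a boundary. Its size and that of $M$ sum to at most $d<g$. By Theorem~\ref{thm:main}(iii), it equals $M$.

\paragraph{Step 4: The cost of a round.}
Let $\theta(R)=1-|\cS_R|/d$, the probability that the counter increases in one step. Let $q$ be the probability that $R\cap M=\emptyset$. Then $1/q\le\binom pk/\binom{p-s}{k}\le N_1$.

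Suppose that $R\cap M=\emptyset$. Then $\cS_R=M$, the round costs at most $14N_2$ queries, and $\theta\ge1/2$. Let $W_t$ be the counter after $t$ steps. Since $\frac49\theta+\frac32(1-\theta)<1$, the process $(2/3)^{W_t}$ is a nonnegative supermartingale starting at $1$. So the counter ever reaches $-1$ with probability at most $2/3$. Each round therefore succeeds with probability at least $q/3$.

Suppose instead that $R$ meets $M$. Then $\cS_R$ is either another boundary or all of $R^\co$. In both cases $|\cS_R|\ge d+1-|M|$, so $\theta<s/d\le1/2$. If $\theta\le1/4$, the counter has drift at most $-1/4$. Its hitting time $\tau$ of $-1$ then satisfies $-1\le\E W_{\tau\wedge t}\le-\frac14\E(\tau\wedge t)$ for all $t$. So $\E\tau\le4$, and the round costs at most $8$ queries in expectation.

Call the remaining sets $R$, those with $1/4<\theta<1/2$, \emph{heavy}. Let $\eta$ be the probability that $R$ is heavy. A heavy round costs at most $4d$ queries. By Wald's identity, the expected total cost is at most
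\begin{equation}\label{eq:cost}
\frac3q\,(14qN_2+8+4d\eta)\le42N_2+24N_1+12\,\frac{d\eta}{q}.
\end{equation}

\paragraph{Step 5: Heavy sets are rare.}
Suppose first that $d\le24k$. Put $T(R)=R^\co\setminus\cS_R$, which has $d\theta(R)$ elements. Let $C$ be a $(k+1)$-set for which $\cH_C$ is false. For each $k$-subset $R$ of $C$, we have $T(R)\subseteq C^\co$. These $k+1$ sets are pairwise disjoint. Indeed, if $j\in T(R)\cap T(R')$, then $R\cup\{j\}$ and $R'\cup\{j\}$ share $k$ elements, and merging them gives $\cH_{C\cup\{j\}}$, a contradiction. Hence $\sum_{R\subset C}|T(R)|\le d$.

Sum this over all such $C$. Each $R$ lies in $d(1-\theta(R))$ of them, so
\[
\binom pk d^2\,\E[\theta(1-\theta)]\le d\binom p{k+1}=\binom pk\frac{d^2}{k+1}.
\]
Heavy sets have $\theta(1-\theta)\ge3/16$. Thus $\eta\le16/(3(k+1))$, and $d\eta/q\le128N_1$.

Suppose now that $d>24k$ and $\eta>0$. A heavy set has $1/4<\theta<s/d$, so $d<4s$. It is a vertex, and it lies in $\cS_R^\co$, which has more than $k+d/4$ elements and fewer than $M^\co$. By Theorem~\ref{thm:main}(iii), the complements of two distinct boundaries share fewer than $k$ elements. Five complements with more than $k+d/4$ elements each would therefore give
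\[
d+k=p\ge5(k+d/4)-10k,
\]
which contradicts $d>24k$. One such complement is $M^\co$, so all heavy sets lie in at most three others. Each of those is smaller than $M^\co$ and so contains $R$ with probability at most $q$. Hence $\eta\le3q$, and $d\eta/q\le12s\le12N_2$.

In both cases \eqref{eq:cost} is $O(N_1+N_2)$. \qed

\subsection{Proof of Theorem \ref{thm:query}, part (2)}\label{app:lower}

\paragraph{Step 1: The distributions.}
Parametrize $\ker L$ by $x_j=v_j^\top z$ with $z\in\R^d$. Since $\cR(L)$ is uniform, any $d$ of the vectors $v_j$ are linearly independent. Obtain $X$ by drawing $z$ from $\mathcal N(0,\Sigma)$ with $\Sigma$ positive definite.

Let $|D|<d$ and $i,j\notin D$, possibly with $i=j$. The images of $v_i$ and $v_j$ in $\R^d/\operatorname{span}\{v_l:l\in D\}$ are nonzero, and $\Cov(X_i,X_j\mid X_D)$ is their inner product in the metric induced by $\Sigma$. Every inner product on the quotient arises from some $\Sigma$. So this covariance is a rational function of $\Sigma$ that is not identically zero. Fix $\Sigma$ for which all these finitely many covariances are nonzero.

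For $|M|\le s$, let $Y^M=\sum_{i\in M}\beta_iX_i+\epsilon$, where $\epsilon$ is an independent standard normal variable. When $|D|<d$, $j\notin D$ and $M\not\subseteq D$,
\[
\Cov(Y^M,X_j\mid X_D)=\sum_{i\in M\setminus D}\beta_i\Cov(X_i,X_j\mid X_D)
\]
is a nonzero linear form in $\beta$. Choose $\beta$ so that none of these forms vanishes. Then scale $\beta$ down until $\Cov(X_i,X_j\mid X_D,Y^M)\ne0$ for all $|D|<d$ and $i,j\notin D$. This is possible by continuity at $\beta=0$.

\paragraph{Step 2: What a query reveals.}
Consider a query $U\indep U'\mid U''$ about disjoint sets of variables, with $U$ and $U'$ nonempty. Let $D$ index the covariates in $U''$.

If $|D|\ge d$, the conditioning determines $X$. One of $U,U'$ consists only of covariates, so the statement is true. If $|D|<d$ and both $U$ and $U'$ contain a covariate, the statement is false by Step 1. The only other queries have the form $Y\indep X_C\mid X_D$ with $C\ne\emptyset$ and $|D|<d$. By Step 1, such a statement is true exactly when $M\subseteq D$.

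In particular, $M$ is the only nontrivial boundary of $Y^M$. Every query whose answer depends on $M$ asks whether $M\subseteq D$ for some $D$ with $|D|\le d-1$.

\paragraph{Step 3: Counting.}
Suppose that the algorithm makes at most $T$ queries in expectation for every $Y^M$. Stop it before it exceeds $6T$ queries. By Markov's inequality, it still succeeds with probability at least $1/2$. For any prior on $M$, we can fix its random choices to obtain a deterministic decision tree of depth at most $6T$ that succeeds with prior probability at least $1/2$.

First let $M$ be uniform among the sets of size $s$. Follow the path on which every question ``$M\subseteq D$?'' is answered no. For each question on this path, the prior probability of the answer yes is at most $\binom{d-1}{s}/\binom ps=1/N_1$. The output at the end of the path is correct for at most one $M$. Since $\binom ps\ge3$, we get $1/2\le6T/N_1+1/3$, so $N_1\le36T$.

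Next let $M$ be uniform among all $K=\sum_{i\le s}\binom pi$ sets of size at most $s$. The tree has at most $2^{6T}$ leaves, so $2^{6T}\ge K/2\ge\sqrt K$, because $K\ge4$. Also $K\ge\max\{2^s,(p/s)^s\}$, so $\log_2K\ge N_2/2$. Hence $N_2\le24T$.

Adding the two bounds gives $T\ge(N_1+N_2)/60$. \qed

\end{document}
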